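# Fairness Through Shortlisting for Learning to Rank: Which Notions Are Learnable at Any List Length?

Claude

*Autonomous unpublished manuscript*

## Abstract

Demographic parity, equalized odds and equality of opportunity can be learned at the same rate in binary classification. We show that in ranking the gap between them is unbounded. Suppose that a ranker returns $k$ of $m$ items, that at most $R\ge k$ items are relevant, and that the pairwise comparisons of the score class have VC dimension $v$. An $\varepsilon$-fair and $\varepsilon$-optimal ranker can be learned from $\Theta(v\log(2R/k)/\varepsilon^2)$ queries under equality of opportunity, however large $m$ is. The other two notions require $\Theta(v\log(m/k)/\varepsilon^2)$ queries, for any algorithm and already for linear scores. Under demographic parity, the fraction of the optimal fair utility that can be guaranteed with a budget independent of $m$ is exactly the population share of the minority. The positive result rests on a polynomial-time reduction. It turns any training algorithm, even one that overfits, into a ranker that attains that algorithm's training utility on new queries, for each group and each cutoff.

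## 1 Introduction

Search engines, marketplaces and recruiting platforms show a few items out of very many. Their models are trained on a limited number of labelled queries, while the collections they rank keep growing. A fairness guarantee for such a system should therefore remain meaningful when the lists are long.

Konstantinov and Lampert [14] carried three notions of group fairness from classification to learning to rank (LTR): *demographic parity*, *equalized odds* and *equality of opportunity*. They proved generalization bounds of the same form for all three. These bounds grow logarithmically with the list length $m$, which the authors attributed to their proof technique. They also apply only to rules that decide on each item separately, and so exclude rankers that sort the items and return the top $k$.

In this paper we ask which of the three notions can be learned for such rankers, by any method, from a number of queries that does not grow with $m$. We find that only equality of opportunity can, and we determine the optimal sample complexity of each notion.

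The difference comes from irrelevant items. Equality of opportunity depends only on the positions of the relevant items, and removing an irrelevant item never hurts a relevant one. A learner may thus discard the items that make the score class hard to learn. The other two notions also constrain which irrelevant items are shown, and satisfying them forces the learner to solve a much harder prediction problem.

To exploit this, we retrain a given algorithm on random halves of the data and treat the resulting models as voters. For each new query they elect shortlists that outside items rarely beat. One model then ranks within these shortlists. We prove that this procedure transfers training utility to test queries at the optimal rate.

Finally, we show that the obstruction for demographic parity is severe. Suppose that the minority makes up 5% of the items. There can be a linear ranker with three features that is exactly fair and retrieves every relevant item, while any fair learner with a fixed number of queries retrieves about 5% of them once the lists are long enough.

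## 2 Related work

**Fairness in classification.** Equalized odds and equality of opportunity are due to [12]. For VC classes, all three notions can be learned at the usual agnostic rate, with constants that depend on the group sizes [2, 23].

**Fairness in ranking.** Fairness of exposure is studied in [3, 19], and training methods are given in [14, 20, 24]. As in [3, 14], our notions are averaged over queries. The work [21] shows that sorting by scores can miss optimal fairness–utility trade-offs with infinite data. Our impossibility results are statistical: an optimal fair score exists, but no algorithm can match it.

**Long lists and many labels.** Tewari and Chaudhuri [22] remove or reduce the dependence on $m$ for Lipschitz surrogate losses and norm-bounded linear scores. We treat the ranking measures themselves, for arbitrary score classes. In multiclass learning, improper learners can avoid any dependence on the number of labels [4, 8, 18], and reducing the label set to a short list is a known tool [4, 7]. Predicting one of several correct labels is studied in [10]. These works consider neither rankings nor fairness constraints. Our lower bounds use a polygon construction similar to one that [8] uses against empirical risk minimization. We show that a parity constraint makes it hard for every learner.

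**Bagging and committee selection.** Bagging gives optimal rates in adversarially robust learning [11, 16]. From Hanneke and Shaeiri [11] we take bagging over uniformly random subsets and its leave-one-out analysis. Like them, we obtain high probability through the prefix averaging of [1]. Our shortlists are a form of stable lottery [5], comparing an outside item with the $k$-th best member as in [17]. We compute them by reweighting in the style of [6]. Offset Rademacher averages come from [15]. The new step is to use stable shortlists to make the position of an item depend on few comparisons, at all cutoffs at once.

## 3 Preliminaries

**Learning to rank.** A *list* $x$ is a query together with $m$ items, indexed by $[m]$. Each item has features and a protected attribute in $\{0,1\}$. A *labelled list* $z$ also has a binary relevance label for each item. The training set $S=(z_1,\dots,z_N)$ is i.i.d., with arbitrary dependence inside each list.

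A *ranking* is a map $\sigma:[m]\to[m]\cup\{\infty\}$ that puts at most one item in each finite position. Items at $\infty$ are not shown. A *ranker* maps each list to a possibly random ranking. A score function $s$ gives the ranking $\sigma_s$ by sorting, with ties broken in favour of the smaller index.

Let $\mathcal H$ be a class of scores. A *mixture* draws a score from a fixed distribution on $\mathcal H$ and sorts by it. The *comparison dimension* of $\mathcal H$ is the VC dimension of the functions
$$(x,y,y')\mapsto \mathbf 1[s(x,y)\ge s(x,y')],\qquad y<y'.$$
We assume it is at most $v$, with $v\geq 1$. Linear scores on $\mathbb R^v$ are an example. Throughout, $C$ denotes an absolute constant that may change between occurrences, and we make the usual measurability assumptions.

**Evaluation measures.** We handle position-based measures together.

**Definition 1 (Gain).** A *gain* $U$ assigns to each labelled list $z$ a set $Y\subseteq[m]$ and weights $w_1\ge\dots\ge w_m\ge w_\infty=0$ with $\sum_{j\le|Y|}w_j\le1$. Its value is
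$$U(\sigma,z)=\sum_{y\in Y}w_{\sigma(y)}\in[0,1].$$
It has *skew* at most $\rho\ge1$ if $|Y|\sum_{j\le|Y|}w_j^2\le\rho$ for every $z$ under consideration.

For a ranker $F$ we write $U(F,z)$ for the expected gain on $z$, $U(F)$ for its population mean, and $U(F;S)$ for its mean over $S$.

Usually $Y$ is the set of relevant items. Recall at $k$ has $w_j=\mathbf 1[j\le k]/|Y|$ and skew at most $1$. If $|Y|\le R$ and $R\ge k$, then precision at $k$ (P@$k$), with $w_j=\mathbf 1[j\le k]/k$, has skew at most $R/k$. Similarly, NDCG@$k$ has skew at most $CR/k$, because $\sum_{j\le n}\log^{-2}(j+1)\le Cn\log^{-2}(n+1)$.

Restricting $Y$ to the items of group $a$ gives a gain $U_a$ with no larger skew, and $U=U_0+U_1$.

## 4 Learnability of fair rankings

### 4.1 Group fairness and its sample complexity

Let $u_{a,r}(F)$ be the expected fraction of the top $k$ positions that hold an item of group $a$ and relevance $r$. Put $u_a=u_{a,0}+u_{a,1}$. For a uniformly random item of a random list, let $p_a$ be the probability of group $a$, and let $p_{a|r}$ be that probability given relevance $r$.

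**Definition 2 (Fairness violations).**
$$\Gamma^{\rm DP}=\Big|\frac{u_0}{p_0}-\frac{u_1}{p_1}\Big|,\qquad
\Gamma^{\rm EOp}=\Big|\frac{u_{0,1}}{p_{0|1}}-\frac{u_{1,1}}{p_{1|1}}\Big|,\qquad
\Gamma^{\rm EOd}=\frac12\sum_{r\in\{0,1\}}\Big|\frac{u_{0,r}}{p_{0|r}}-\frac{u_{1,r}}{p_{1|r}}\Big|.$$

These vanish exactly when the measures of [14] do. They are scaled to the $k$ available positions. For instance, $\Gamma^{\rm DP}$ is $m/k$ times the difference between the groups' selection rates. Without this scaling, a ranker that never shows one group would count as nearly fair for large $m$.

**Definition 3 (Fair learning).** Fix a notion $\Gamma$. Let $\mathrm{OPT}$ be the supremum of P@$k$ over mixtures with $\Gamma=0$, or zero if there are none. A learner receives $S$ and the shares $p_a,p_{a|r}$, and may return any ranker $F$. It *succeeds* if $\Gamma(F)\le\varepsilon$ and the P@$k$ of $F$ is at least $\mathrm{OPT}-\varepsilon$.

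**Theorem 1.** *Let $v\ge3$, $k\le R\le m/4$, $\varepsilon\le1/150$ and $0<\kappa\le1/2$. Consider distributions with at most $R$ relevant items per list and all shares at least $\kappa$. In the worst case over classes of comparison dimension at most $v$, the number of queries necessary and sufficient to succeed with probability $9/10$ is*
$$\Theta\Big(\frac{v\log(2R/k)}{\varepsilon^2}\Big)\quad\text{for equality of opportunity,}$$
$$\Theta\Big(\frac{v\log(m/k)}{\varepsilon^2}\Big)\quad\text{for demographic parity and for equalized odds.}$$
*The constants depend only on $\kappa$. The lower bounds hold for linear scores, even if the distribution of unlabelled lists is known.*

### 4.2 Training with shortlists

Let $\mathcal A$ be any training algorithm that maps a multiset of labelled lists, possibly empty, to a random score in $\mathcal H$. The regularized method of [14] is one example. Our ranker is built in three steps. The first two take a list $x$ and sampling access to a distribution $\mu$ on $\mathcal H$.

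**Electing a shortlist.** An item $y$ *challenges* $\Lambda\subseteq[m]$ at depth $k$ under $s$ if $y\notin\Lambda$ and $s$ ranks fewer than $k$ items of $\Lambda$ above $y$.

The procedure $\mathrm{Shortlist}(k,B)$ starts with weights $q_y=1/m$ and runs $T=\lceil B\log_2(2m)\rceil$ rounds of the following.

1. Form $\Lambda$ by including each $y$ independently with probability $\min(1,q_y)$.
2. Draw a fresh $s\sim\mu$, and double the weight of each item that challenges $\Lambda$ at depth $k$.
3. Multiply all weights by $1-1/B$.

It returns the set $\Lambda$ of a uniformly random round.

**Re-ranking.** For an integer $b\ge4$, the procedure $\mathrm{Rerank}_b(s;\mu)$ sets $B=b^2$ and proceeds as follows.

1. Draw $\Lambda_j=\mathrm{Shortlist}(2^j,B)$ for $1\le2^j\le4Bm$. Let $V_t=\bigcup_{2^j\le4Bt}\Lambda_j$.
2. *Defer* each item independently with probability $1/b$.
3. For $t=1,\dots,m$, fill position $t$ with the best item of $V_t$ under $s$ that is neither deferred nor already placed, if there is one.
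4. Close the gaps and append the remaining items.

The randomness in steps 1 and 2 is independent of $s$.

**Bagging.** Let $N$ be even and fix $\rho\ge1$. Put
$$\eta=\min\Big\{1,\sqrt{v\log(2\rho)/N}\Big\},\qquad \beta_j=\min\{1,2^j\eta\},\qquad b_j=\lceil20\rho\,16^j\rceil.$$
Let $J$ be the first index $j\ge0$ with $\beta_j=1$. The *shortlisted ranker* $F_{\mathcal A,S}$ does the following.

1. Draw $t$ uniformly from $\{N/2+1,\dots,N\}$. Let $\mu$ be the law of $\mathcal A(S_I)$, where $S_I=(z_i)_{i\in I}$ and $I$ is a uniformly random subset of $[t-1]$.
2. Draw $j\in\{0,\dots,J\}$ with $\Pr(j\le i)=\beta_i$.
3. Draw $s\sim\mu$ and output $\mathrm{Rerank}_{b_j}(s;\mu)$.

Producing one ranking takes $\mathrm{poly}(\rho,N)\log^2(2m)$ calls to $\mathcal A$, and further time polynomial in $\rho$, $N$ and $m$.

### 4.3 Generalization

We compare the test gain of $F_{\mathcal A,S}$ with the gain that $\mathcal A$ achieves on its own training subsamples. Let $\nu$ be the distribution that draws $t$ as above and then draws $I\subseteq[t]$ with probability $(2|I|/t)2^{-t}$.

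**Theorem 2.** *For every algorithm $\mathcal A$, every data distribution, every $\delta\in(0,1)$ and every gain $U$ of skew at most $\rho$, with probability at least $1-\delta$ over $S$,*
$$U(F_{\mathcal A,S})\ \ge\ \mathbb E_{I\sim\nu}\,U(\mathcal A(S_I);S_I)-C\sqrt{\frac{v\log(2\rho)+\log(1/\delta)}{N}}.$$

*Proof sketch.* For each list we construct a proxy for the gain of a score. The proxy is never smaller than the gain, re-ranking attains it on average, and it depends on few comparisons. A leave-one-out argument then only requires uniform convergence of the proxies. Randomizing the level $j$ avoids a logarithmic loss in $N$. The full proof is in Section A.

The ranker depends on $U$ only through $\rho$. Hence a single ranker has this guarantee for each cutoff and each group of items, including groups that were not specified in training.

**Theorem 3.** *Let $U$ be a gain of skew at most $\rho$, and let $\pi_0,\pi_1\ge\kappa$ sum to one. Write $\Phi(F)=\min_aU_a(F)/\pi_a$. For $\varepsilon,\delta\in(0,1)$ there is a learner that uses*
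$$C\,\frac{v\log(2\rho)+\log(1/\delta)}{\kappa^2\varepsilon^2}$$
*queries and, with probability at least $1-\delta$, returns a ranker $F$ such that*
$$\Big|\frac{U_0(F)}{\pi_0}-\frac{U_1(F)}{\pi_1}\Big|\le\varepsilon\qquad\text{and}\qquad\Phi(F)\ge\sup_{\text{mixtures }h}\Phi(h)-\varepsilon.$$
*In particular, $U(F)\ge U(h)-\varepsilon$ for every mixture $h$ with $U_0(h)/\pi_0=U_1(h)/\pi_1$.*

Taking $U$ to be P@$k$ and $\pi_a=p_{a|1}$ gives the upper bound for equality of opportunity in Theorem 1. Other weights give the query-averaged form of the disparate impact constraint of [19].

**Discussion.** The learner secures the bound on $\Phi$ with full rankings. It then equalizes the groups by withholding some items of the better-served one, and this step can be omitted if only the worse-off group matters. Estimated shares $\hat\pi_a$ may be used in place of $\pi_a$, which changes each ratio by at most $|1/\hat\pi_a-1/\pi_a|$.

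## 5 Limits of fair learning

By Theorem 1, no fixed budget of queries suffices for demographic parity at all list lengths. The next result determines how much utility is lost. Here $U$ is P@$k$.

**Theorem 4.** *Consider distributions in which the smaller group has share $p\in(0,1/2]$ and every list contains at least $k$ items of each group.*

*(a) Let $pm\ge k$ be an integer, let $M=\lfloor m/(2k)\rfloor\ge2$, and let $N\le\frac12\log_2M$. For every learner there is such a distribution, with at most $k$ relevant items per list, for which the following holds. Some linear score on $\mathbb R^3$ has $\Gamma^{\rm DP}=0$ and retrieves every relevant item. Yet with probability at least $1-M^{-1/8}$ the learner's output satisfies*
$$U(F)\le\Big(p\big(1+\Gamma^{\rm DP}(F)\big)+M^{-1/8}/p\Big)\,\mathrm{OPT}.$$

*(b) Suppose there are at most $R\ge k$ relevant items per list. Then $C(v\log(2R/k)+\log(1/\delta))/(p\varepsilon)^2$ queries suffice to find, with probability $1-\delta$, a ranker with $\Gamma^{\rm DP}(F)\le\varepsilon$ and $U(F)\ge p\cdot\mathrm{OPT}-\varepsilon$.*

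So the best approximation ratio attainable with a budget independent of $m$ is exactly $p$. The learner in (b) simply dilutes an unconstrained ranker with arbitrary items of the under-represented group.

For equality of opportunity, some post-processing of the scores is necessary in general.

**Theorem 5.** *In the setting of Theorem 1 with $R=k$, there is a class of comparison dimension at most $v$ with the following property. Any learner that outputs a mixture, possibly with some positions left empty, needs $\Omega(v\log(m/k)/\varepsilon^2)$ queries to succeed under equality of opportunity.*

In particular, no loss function or regularizer that selects a score from the class can match Theorem 3 for all classes.

## 6 Conclusion

Three fairness notions that have the same learning rate in classification separate in ranking. Equality of opportunity can be learned at any list length, whereas demographic parity and equalized odds cannot. In the hard instances for Theorem 1 the groups have equal merit, so the lower bound also applies to exposure proportional to merit [19].

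Our lower bounds are worst-case, and the polynomial in our running time has high degree. Finding a practical version of shortlisting, and conditions on the data under which parity becomes learnable, are natural next steps.

---

# Supplementary Material

**Section A** proves Theorem 2. **Section B** derives the upper bounds in Theorems 1, 3 and 4(b). **Section C** proves the lower bounds in Theorems 1, 4(a) and 5.

## A Proof of Theorem 2

### A.1 Functions that depend on few comparisons

Write $\|a\|_n^2=\frac1n\sum_ia_i^2$, and let $\omega_1,\dots,\omega_n$ be independent uniform signs. We use two classical results.

* **Haussler [13].** Consider binary functions from a class of VC dimension at most $v$ whose pairwise $L_1$ distances under some probability measure exceed $u\in(0,1]$. There are at most $e(v+1)(2e/u)^v$ of them.
* **Dudley [9].** Let $T\subseteq\mathbb R^n$ lie in the $\|\cdot\|_n$-ball of radius $u$ and have covering numbers $\mathcal N(\cdot)$. Then $\mathbb E\sup_{a\in T}\frac1n\sum_i\omega_ia_i\le\frac C{\sqrt n}\int_0^u\sqrt{\log\mathcal N(t)}\,dt$.

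Call a function $g$ on $\mathcal H$ *$L$-regular* on a list if there are numbers $c_{y,y'}\ge0$, with sum at most $L$, such that for all $s,s'$,
$$|g(s)-g(s')|\le\sum_{\{y,y'\}}c_{y,y'}\,\mathbf 1[s\text{ and }s'\text{ order }y,y'\text{ differently}].\tag{1}$$
Under sums, differences and minima of functions, the constants $L$ add.

**Lemma 1.** *Let $L\ge1$, and let each of $g_1,\dots,g_n:\mathcal H\to[0,1]$ be $L$-regular on some list. It suffices that (1) holds with its left side squared. Then for all $\beta,u\in(0,1]$,*
$$\mathbb E\sup_s\frac1n\sum_i\omega_ig_i(s)\le C\sqrt{\frac{v\log(2L)}n},\tag{2}$$
$$\mathbb E\sup_s\frac1n\sum_i(\omega_i-\beta)g_i(s)\le C\Big(\frac{v\log(2L/u)}{\beta n}+\beta u\Big).\tag{3}$$

*Proof.* Let $g(s)=(g_i(s))_{i\le n}$. Give the pair $\{y,y'\}$ of the $i$-th list the mass $c^i_{y,y'}/(nL)$, so that the total mass is at most one. If $\|g(s)-g(s')\|_n>u$, then $s$ and $s'$ disagree on pairs of mass greater than $u^2/L$. Haussler's bound gives a $u$-net inside $\{g(s):s\in\mathcal H\}$ of log-size at most $H(u)=Cv\log(2L/u)$. Dudley's bound now gives (2).

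For (3), a fixed $a\in[0,1]^n$ satisfies
$$\mathbb E\exp\Big(2\beta\sum_i(\omega_i-\beta)a_i\Big)\le\exp\Big(2\beta^2\sum_i(a_i^2-a_i)\Big)\le1.$$
So the expected maximum of $\frac1n\sum_i(\omega_i-\beta)a_i$ over the net is at most $H(u)/(2\beta n)$.

The differences between the vectors $g(s)$ and their nearest net points have norm at most $u$. Their log-covering number at scale $t\le u$ is at most $2H(t/2)$. By Dudley's bound they contribute at most $Cu\sqrt{H(u)/n}+\beta u$. Finally, $u\sqrt{H(u)/n}\le H(u)/(\beta n)+\beta u$. ∎

### A.2 Bounds for a single list

Fix a list and a distribution $\mu$ on $\mathcal H$.

**Lemma 2.** *For $B\ge2$, the output $\Lambda$ of $\mathrm{Shortlist}(k,B)$ satisfies $\mathbb E|\Lambda|\le Bk$. Each item challenges $\Lambda$ at depth $k$, under an independent $s\sim\mu$, with probability at most $3/B$.*

*Proof.* Condition on the weights at the start of a round. Let $\varphi_y$ be the probability that $s$ ranks fewer than $k$ items of that round's set above $y$. This event is independent of whether $y$ is in the set, and it holds for at most $k$ members of the set. Hence
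$$\sum_y\min(1,q_y)\varphi_y\le k.$$
Only items with $q_y<1$ can challenge, so doubling adds at most $k$ to the total weight in expectation. Since $(1-1/B)(Bk+k)\le Bk$, the expected total weight never exceeds $Bk$. This bounds $\mathbb E|\Lambda|$.

No weight ever exceeds $2$. If $y$ is doubled $c$ times, then $2^c(1-1/B)^T/m\le2$. Using $1-1/B\ge2^{-2/B}$, we obtain
$$c\le\log_2(2m)+2T/B\le3T/B.$$
In every round $s$ is independent of that round's set, so the probability in question equals $\mathbb E[c]/T$. ∎

**Lemma 3.** *Let $b\ge4$ and $y,k\in[m]$. There is an $8b^6$-regular function $g_{y,k}:\mathcal H\to[0,1]$ that equals $1$ whenever $\sigma_s(y)\le k$ and that satisfies, for $s\sim\mu$,*
$$\Pr[\mathrm{Rerank}_b(s;\mu)\text{ puts }y\text{ in the top }k]\ge\mathbb E\,g_{y,k}(s)-10/b.$$

*Proof.* Let $n(s)$ be the number of items of $V_k$ that $s$ ranks above $y$. Let $\psi$ equal $1$ on $(-\infty,k-1]$, equal $0$ on $[k-1+k/B,\infty)$, and be linear in between. Define $g_{y,k}(s)=\mathbb E\,\psi(n(s))$, where the expectation is over the shortlists only.

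If $\sigma_s(y)\le k$, then $n(s)\le k-1$ and so $g_{y,k}(s)=1$. Inequality (1) holds with $c_{y,y'}=(B/k)\Pr(y'\in V_k)$ and all other coefficients zero. By Lemma 2, $\mathbb E|V_k|\le B\sum_{2^j\le4Bk}2^j\le8B^2k$. The coefficients therefore sum to at most $8B^3=8b^6$.

Let $\mathcal E$ be the event $n(s)<k-1+k/B$, so that $\mathbb E g_{y,k}(s)\le\Pr(\mathcal E)$. Put $t_0=\lceil k/B\rceil$. Step 4 of the procedure moves no placed item down. If $\mathcal E$ holds and step 3 does not place $y$ by position $k$, then one of three cases occurs.

*Case 1: $y$ is deferred.* This has probability $1/b$.

*Case 2: $y\notin V_{t_0}$.* Choose $j$ with $2k\le2^j<4k$. Then $\Lambda_j\subseteq V_{t_0}\subseteq V_k$ and $n(s)<2^j$. So $y$ challenges $\Lambda_j$ at depth $2^j$, which has probability at most $3/B\le1/b$.

*Case 3: $y$ is available at all of the steps $t_0,\dots,k$.* Each of these positions then holds an undeferred item of $V_k$ that is ranked above $y$. The number $X$ of such items therefore satisfies $X\ge k-t_0+1>k-k/B$.

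If $k\le B$, then $t_0=1$ and $X\ge k>n(s)$, which is impossible. If $k>B$, condition on $s$ and the shortlists. Then $X$ is binomial with parameters $n(s)<k+k/B$ and $1-1/b$. Its variance is at most $2k/b$, and it must exceed its mean by at least $k/b-2k/B\ge k/(2b)$. By Chebyshev's inequality this has probability at most $8b/k\le8/b$.

The three probabilities sum to at most $10/b$. ∎

**Lemma 4.** *Fix a labelled list $z$, a gain $U$ of skew at most $\rho$, and $\alpha\in(0,1]$. Let $b=\lceil20\rho/\alpha^2\rceil$. There is an $(8b^6\rho/\alpha)$-regular function $g:\mathcal H\to[0,1]$ such that $g(s)\ge U(s,z)$ for all $s$, and*
$$\mathbb E_{s\sim\mu}U(\mathrm{Rerank}_b(s;\mu),z)\ge\mathbb E_{s\sim\mu}\,g(s)-\alpha.$$

*Proof.* If $Y$ is empty, take $g=0$. Otherwise let $\tau=\rho/(\alpha|Y|)$. Write $\min(w_j,\tau)=\sum_{k=j}^m\lambda_k$, where $\lambda_k\ge0$ and $\sum_k\lambda_k\le\tau$. Define
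$$g=\min\Big\{1,\ \frac\alpha4+\sum_{y\in Y}\sum_k\lambda_k\,g_{y,k}\Big\}.$$
It is regular with constant $8b^6\tau|Y|=8b^6\rho/\alpha$.

Since $(w-\tau)_+\le w^2/(4\tau)$, every ranking $\sigma$ satisfies
$$\sum_{y\in Y}(w_{\sigma(y)}-\tau)_+\le\frac1{4\tau}\sum_{j\le|Y|}w_j^2\le\frac\alpha4.$$
Together with Lemma 3, this gives $g(s)\ge U(s,z)$. The same lemma shows that the expected gain after re-ranking is at least
$$\sum_{y\in Y}\sum_k\lambda_k\Big(\mathbb Eg_{y,k}-\frac{10}b\Big)\ge\mathbb Eg-\frac\alpha4-\frac{10\rho}{\alpha b}\ge\mathbb Eg-\alpha.\qquad∎$$

### A.3 A leave-one-out bound

Theorem 2 is trivial if $\eta=1$, so assume $\eta<1$. Fix $t>N/2$. For $i\in[t]$, let $\mu_i$ be the law of $\mathcal A(S_I)$ for a uniform $I\subseteq[t]\setminus\{i\}$. Let $F^{-i}$ be the ranker that runs steps 2 and 3 of the bagging procedure with $\mu_i$. Define
$$\mathrm{LOO}_t=\frac1t\sum_{i\le t}U(F^{-i},z_i),\qquad \mathrm{Tr}_t=\frac2t\,\mathbb E\sum_{i\in I}U(\mathcal A(S_I),z_i),$$
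where in the second expression $I$ is a uniform subset of $[t]$.

**Lemma 5.** *For all $z_1,\dots,z_t$, we have $\mathrm{LOO}_t\ge\mathrm{Tr}_t-C\eta$.*

*Proof.* Apply Lemma 4 to $z_i$ and $\mu_i$ with $\alpha=4^{-j}$, so that $b=b_j$, and call the result $g_{j,i}$. Put
$$G_{j,i}=\min_{l\le j}g_{l,i},\qquad \Delta_{j,i}=G_{j,i}-G_{j+1,i}.$$
These functions take values in $[0,1]$ and are $L_j$-regular with $\log(2L_j)\le C(1+j)\log(2\rho)$. Moreover, $G_{j,i}(s)\ge U(s,z_i)$ for all $s$.

Averaging $G_{j,i}$ over the random level $j$ gives
$$\bar G_i=G_{J,i}+\sum_{j<J}\beta_j\Delta_{j,i}.$$
The average of $4^{-j}$ is at most $\sum_j2^j\eta\,4^{-j}\le2\eta$. Since $G_{j,i}\le g_{j,i}$, Lemma 4 yields
$$U(F^{-i},z_i)\ge\mathbb E_{s\sim\mu_i}\bar G_i(s)-2\eta.$$

Now draw a uniform $I\subseteq[t]$ and $s_I\sim\mathcal A(S_I)$. Set $\omega_i=1$ for $i\in I$ and $\omega_i=-1$ otherwise. The functions above are determined by $z_1,\dots,z_t$ and do not depend on $I$. Given $i\notin I$, the score $s_I$ has law $\mu_i$. Therefore
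$$\mathbb E_{\mu_i}\bar G_i=\mathbb E[(1-\omega_i)\bar G_i(s_I)],\qquad \mathrm{Tr}_t\le\frac1t\,\mathbb E\sum_i(1+\omega_i)G_{J,i}(s_I).$$
Substituting $G_{J,i}=G_{0,i}-\sum_{j<J}\Delta_{j,i}$ gives the identity
$$(1+\omega_i)G_{J,i}-(1-\omega_i)\bar G_i=2\omega_iG_{0,i}+\sum_{j<J}(2-\beta_j)\Big(-\omega_i-\frac{\beta_j}{2-\beta_j}\Big)\Delta_{j,i}.$$

Average over $i$ and bound each term by its supremum over $s$. By (2), the first term contributes at most $C\eta$. For the $j$-th term of the sum, apply (3) with the signs $-\omega_i$ and $u=4^{-j}$. As $\beta_j=2^j\eta$ for $j<J$, this term contributes at most
$$C\Big(\frac{(1+j)\,v\log(2\rho)}{2^j\eta\,t}+2^{-j}\eta\Big)\le C(1+j)2^{-j}\eta.$$
Summing over $j$ proves the lemma. ∎

### A.4 High-probability bound

We use the two-martingale argument of [1]. Let $F_t$ be the shortlisted ranker conditioned on the choice of $t$, and let $X_t=U(F_t,z_t)\in[0,1]$. The ranker $F_t$ is a symmetric function of $z_1,\dots,z_{t-1}$.

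First, $\mathbb E[X_t\mid z_1,\dots,z_{t-1}]=U(F_t)$. So $X_t-U(F_t)$ is a martingale difference sequence.

Second, let $\mathcal G_t$ be generated by the multiset $\{z_1,\dots,z_t\}$ and by $z_{t+1},\dots,z_N$. Then $\mathcal G_t\subseteq\mathcal G_{t-1}$, and $X_t$ is $\mathcal G_{t-1}$-measurable. By exchangeability, $\mathbb E[X_t\mid\mathcal G_t]=\mathrm{LOO}_t$. So $X_t-\mathrm{LOO}_t$ is a martingale difference sequence for decreasing $t$.

Apply Azuma's inequality to both sequences, and then Lemma 5. With probability at least $1-\delta$,
$$U(F_{\mathcal A,S})=\frac2N\sum_{t>N/2}U(F_t)\ge\frac2N\sum_{t>N/2}\mathrm{Tr}_t-C\eta-C\sqrt{\frac{\log(2/\delta)}N}.$$
By the definition of $\nu$, the average of $\mathrm{Tr}_t$ equals $\mathbb E_{I\sim\nu}U(\mathcal A(S_I);S_I)$. This proves Theorem 2. ∎

## B Proofs of the upper bounds

**Lemma 6.** *For a fixed ranker $h$ and gain $U$, with probability at least $1-\delta$,*
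$$Z:=\mathbb E_{I\sim\nu}|U(h;S_I)-U(h)|\le C\sqrt{\log(2/\delta)/N}.$$

*Proof.* We have $\mathbb E_\nu[1/|I|]\le4/N$, and hence $\mathbb EZ\le\frac12\mathbb E_\nu|I|^{-1/2}\le N^{-1/2}$. Changing $z_i$ changes $Z$ by at most $\mathbb E_\nu[\mathbf 1(i\in I)/|I|]\le2/N$. McDiarmid's inequality completes the proof. ∎

**Proof of Theorem 3.** Split the data into a training half $S$ and a validation half. Let $\mathcal A$ return a mixture that maximizes $\min_aU_a(\cdot\,;S_I)/\pi_a$. The maximum is attained, because a finite sample admits finitely many rankings.

Fix a mixture $h$ with $\Phi(h)\ge\sup\Phi-\varepsilon/4$, and let $Z_a$ be the quantity of Lemma 6 for $h$ and $U_a$. For each $a$,
$$\mathbb E_\nu\frac{U_a(\mathcal A(S_I);S_I)}{\pi_a}\ge\mathbb E_\nu\min_{a'}\frac{U_{a'}(h;S_I)}{\pi_{a'}}\ge\Phi(h)-\frac{Z_0+Z_1}\kappa.$$
Apply Theorem 2 and Lemma 6 to $U_0$ and $U_1$. With probability at least $1-\delta/2$, we get $\Phi(F_{\mathcal A,S})\ge\sup\Phi-\varepsilon/2$.

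By Hoeffding's inequality, with probability at least $1-\delta/2$ the validation half gives estimates $\hat\phi_a$ within $\varepsilon/4$ of $U_a(F_{\mathcal A,S})/\pi_a$. Let $F$ run $F_{\mathcal A,S}$ and keep each item of group $a$ with probability $\min(\hat\phi_0,\hat\phi_1)/\hat\phi_a$, where $0/0=1$. The positions of the other items stay empty.

Both ratios $U_a(F)/\pi_a$ then lie within $\varepsilon/4$ of $\min(\hat\phi_0,\hat\phi_1)$, which proves the two displayed claims. The last claim follows because $U\ge\Phi$, with equality when the two ratios agree. ∎

**Remaining upper bounds in Theorem 1.** For a labelled list, let $g(s)$ be the fraction of the top $k$ items that have group $a$ and relevance $r$. Suppose that the top-$k$ sets of $s$ and $s'$ each contain $n$ items missing from the other. Then $|g(s)-g(s')|\le n/k$, and at least $n^2$ pairs are ordered differently. So the squared form of (1) holds with $c_{y,y'}=k^{-2}$ and $L=(m/k)^2$.

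By (2), symmetrization and McDiarmid's inequality, with probability $9/10$ all four $u_{a,r}$ are estimated to within $C\sqrt{v\log(m/k)/N}$. This holds uniformly over scores, and hence over mixtures. The learner returns the empirically best mixture whose empirical violation is at most $\varepsilon/2$, or the empty ranking if there is none. It succeeds once the estimation error is at most $\kappa\varepsilon/8$. ∎

**Proof of Theorem 4(b).** Let $\mathcal A$ maximize the empirical P@$k$. By Theorem 2 and Lemma 6, $F'=F_{\mathcal A,S}$ satisfies $U(F')\ge\mathrm{OPT}-\varepsilon$. It fills all positions, so $u_0(F')+u_1(F')=1$.

On fresh data, obtain estimates with $\hat u_0+\hat u_1=1$ and error at most $p\varepsilon/2$. Choose $a$ with $\hat u_a\ge p_a$. Let $F$ follow $F'$ with probability $p_a/\hat u_a\ge p$, and otherwise show $k$ items of the other group. Then $U(F)\ge p\,U(F')$. Both groups satisfy $|u_{a'}(F)-p_{a'}|\le p\varepsilon/2$, so $\Gamma^{\rm DP}(F)\le\varepsilon$. ∎

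## C Proofs of the lower bounds

### C.1 A common construction

Throughout this section $U$ is P@$k$. Let $D=\lfloor(v-1)/2\rfloor$ and $M\ge2$. Split $\mathbb R^{2D+1}$ into $D$ coordinate planes and one further direction $e_*$. For $t\in[M]$, let $e_{\ell,t}$ be the unit vector at angle $2\pi t/M$ in plane $\ell$.

For $\theta\in[M]^D$, let $s_\theta$ be the linear score with weight vector $e_*+\sum_\ell e_{\ell,\theta_\ell}$. Fix $c$ with $\max\{0,\cos(2\pi/M)\}<c<1$.

A *bundle* consists of $k$ items with the same features, group and label. Lists are padded to length $m$ with irrelevant items that have zero features.

The *polygon list* $(\ell,\xi)$, for $\ell\in[D]$ and $\xi\in\{0,1\}^M$, has a *candidate* bundle with features $ce_*$ and $M$ irrelevant bundles with features $\xi_te_{\ell,t}$. On this list, $s_\theta$ selects the candidate if $\xi_{\theta_\ell}=0$. Otherwise it selects the irrelevant bundle with index $\theta_\ell$.

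We draw $\theta$ uniformly and then draw $S$ from a distribution $P_\theta$. A lower bound on the failure probability averaged over $\theta$ also holds for some fixed $\theta$. Let
$$\zeta_\ell=\mathbb E\max_t\Pr(\theta_\ell=t\mid S).$$
Let $f\in\mathbb R^M$ be computed from $S$ and the learner's randomness. Conditioning on $S$ and using the Hölder and Jensen inequalities gives
$$\mathbb E|f(\theta_\ell)|\le\zeta_\ell\ \text{ if }\|f\|_1\le1,\qquad \mathbb E|f(\theta_\ell)|\le\tfrac12\sqrt{\zeta_\ell}\ \text{ if }\|f\|_2\le\tfrac12.\tag{4}$$

**Lemma 7.** *Suppose that for every $\theta$ and $\ell$ there is a distribution $Q$, not depending on $\theta_\ell$, with $\mathrm{KL}(P_\theta\|Q)\le4\gamma^2/D$. If $N\le D\log M/(400\gamma^2)$, then $\zeta_\ell\le9/16$ for all $\ell$.*

*Proof.* Write $\mathrm{kl}$ for the binary relative entropy. By data processing and the independence of the coordinates of $\theta$,
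$$\mathrm{kl}(\zeta_\ell\,\|\,1/M)\le I(\theta_\ell;S)\le I(\theta_\ell;S\mid\theta_{-\ell})\le\frac{4\gamma^2N}D\le\frac{\log M}{100}.$$
On the other hand, $\mathrm{kl}(9/16\,\|\,1/M)>(\log M)/100$. For $M\in\{2,3\}$ this follows from Pinsker's inequality. For $M\ge4$ the left side is at least $\frac9{16}\log M-\log2\ge\frac1{16}\log M$. Since $\mathrm{kl}(\cdot\,\|\,1/M)$ increases on $[1/M,1]$, the claim follows. ∎

In Sections C.2 and C.3, $\theta_\ell$ affects only one coin of bias $1/2\pm\gamma$, on lists of total probability at most $1/D$. Making that coin fair gives the required $Q$, because $\mathrm{kl}(1/2\pm\gamma\,\|\,1/2)\le4\gamma^2$. In both sections we assume $N\le D\log M/(400\gamma^2)$ and show that the success probability is below $9/10$.

### C.2 Demographic parity and equalized odds

Let $M=\lfloor m/(2k)\rfloor$ and $\gamma=75\varepsilon\le1/2$. Under $P_\theta$, each of three types of list has probability $1/3$.

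1. A polygon list with uniform $(\ell,\xi)$. The candidate is in group 0 and the other bundles are in group 1. The candidate is relevant with probability $1/2+\gamma(1-2\xi_{\theta_\ell})$.
2. One bundle of group 0 with features $e_*$, relevant with probability $1/2$.
3. Two bundles of group 1 with features $e_*$ and $0$. Exactly one is relevant, and it is the first with probability $3/4+\gamma/2$.

Padding gives each group $\lfloor m/2\rfloor$ items. If $m$ is odd, the last item gets a uniformly random group. The distribution of unlabelled lists does not depend on $\theta$.

Each list has at most $k$ relevant items, and each group has $k/3$ of them on average. So all shares equal $1/2$. For $s_\theta$ we compute
$$u_0=u_1=\tfrac12,\qquad u_{0,1}=\tfrac16\big(\tfrac12+\gamma\big)+\tfrac16=\tfrac13\big(\tfrac34+\tfrac\gamma2\big)=u_{1,1}.$$
Thus $s_\theta$ is exactly fair under all three notions.

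Consider $\mathcal L(F)=U(F)-\frac14(u_0(F)-u_1(F))$. It is the mean value of the top $k$ positions, where an empty position is worth zero. An item is worth its conditional probability of relevance, minus $1/4$ in group 0 and plus $1/4$ in group 1.

On lists of types 2 and 3, $s_\theta$ selects items of maximal value. On type 1, let $f(\ell,\xi)\in[0,1]$ be the expected fraction of the top $k$ positions that $F$ gives to the candidate. The mean value is then at most $\frac14+\gamma f(\ell,\xi)(1-2\xi_{\theta_\ell})$, whereas $s_\theta$ obtains $\frac14+\frac\gamma2$ on average. Define
$$\hat f_\ell(t)=\mathbb E_\xi[f(\ell,\xi)(1-2\xi_t)],\qquad K=\frac1D\sum_\ell\hat f_\ell(\theta_\ell).$$
Since $\mathcal L(s_\theta)=U(s_\theta)$, we have shown
$$\mathcal L(F)\le U(s_\theta)-\frac\gamma3\Big(\frac12-K\Big).$$

Either of the conditions $\Gamma^{\rm DP}\le\varepsilon$ and $\Gamma^{\rm EOd}\le\varepsilon$ implies $|u_0-u_1|\le\varepsilon$. Success therefore implies $\mathcal L(F)\ge U(s_\theta)-5\varepsilon/4$, and hence $K\ge9/20$.

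By Bessel's inequality, $\|\hat f_\ell\|_2^2\le\mathrm{Var}_\xi f(\ell,\xi)\le1/4$. Then (4) and Lemma 7 give $\mathbb E|K|\le3/8$. By Markov's inequality, the success probability is at most $5/6$. As $D\ge v/4$ and $M^3\ge m/k$, this proves the lower bound for both notions. ∎

### C.3 Equality of opportunity

Let $\gamma=4\varepsilon$. In both constructions below, all items of a list belong to one group, chosen by an independent fair coin. So all shares equal $1/2$ and every $s_\theta$ is exactly fair.

**Lower bound in Theorem 1.** Let $M=2\lfloor R/k\rfloor$. A list has a uniform $\ell$ and $M$ bundles with features $e_{\ell,1},\dots,e_{\ell,M}$, arranged in fixed pairs. Independently in each pair, exactly one bundle is relevant. The choice is uniform, except that bundle $\theta_\ell$ is relevant with probability $1/2+\gamma$. There are at most $R$ relevant items, and $U(s_\theta)=1/2+\gamma$.

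Let $f_\ell(t)$ be the expected fraction of the top $k$ positions that $F$ gives to bundle $t$ on lists with index $\ell$. Then $\|f_\ell\|_1\le1$ and
$$U(F)\le\frac12+\frac\gamma D\sum_\ell f_\ell(\theta_\ell).\tag{5}$$
Success requires $\frac1D\sum_\ell f_\ell(\theta_\ell)\ge3/4$. By (4), Lemma 7 and Markov's inequality, this has probability at most $3/4$. Since $M^2\ge 2R/k$, the bound follows. ∎

**Proof of Theorem 5.** Let $M=\lfloor m/(2k)\rfloor$ and $\mathcal H=\{s_\theta:\theta\in[M]^D\}$. Use polygon lists with a uniform $\ell$ and an always relevant candidate. The bits of $\xi$ are independent and fair, except that $\Pr(\xi_{\theta_\ell}=0)=1/2+\gamma$.

For a mixture over scores $s_{\theta'}$, let $f_\ell(t)$ be the probability that $\theta'_\ell=t$. Then (5) holds, and emptying positions cannot increase $U$. Since $U(s_\theta)=1/2+\gamma$, the previous argument applies. ∎

### C.4 Proof of Theorem 4(a)

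Take $D=1$ and use polygon lists whose bits are independent with $\Pr(\xi_t=0)=p$. The candidate is in group 0 and is relevant exactly when $\xi_\theta=0$. The other bundles are in group 1. Padding gives group 0 exactly $pm$ items.

The score $s_\theta$ retrieves every relevant item, and it has $u_0=p$ and $u_1=1-p$. Hence it is fair and $\mathrm{OPT}=p$.

Let $f(\xi)$ be the expected fraction of the top $k$ positions that $F$ gives to the candidate. Since $u_0+u_1\le1$, the definition of $\Gamma^{\rm DP}$ gives
$$\mathbb E_\xi f\le u_0(F)\le p\big(1+\Gamma^{\rm DP}(F)\big).$$
Put $\hat f(t)=\mathrm{Cov}_\xi(f,\mathbf 1[\xi_t=0])$. Then
$$U(F)=p\,\mathbb E_\xi f+\hat f(\theta)\le p^2\big(1+\Gamma^{\rm DP}(F)\big)+|\hat f(\theta)|.$$

By Bessel's inequality, $\|\hat f\|_2\le1/4$. The unlabelled training lists are independent of $\theta$, and their labels take at most $2^N$ values. So $\zeta_1\le2^N/M\le M^{-1/2}$, and (4) gives $\mathbb E|\hat f(\theta)|\le M^{-1/4}$.

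By Markov's inequality, $|\hat f(\theta)|\le M^{-1/8}$ with probability at least $1-M^{-1/8}$. This holds on average over $\theta$, and therefore for some $\theta$. ∎
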